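# A Tail-Preserving Decomposition of Dual-AoI Scheduling over Shared Lossy Channels with Square-Root Spare Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large monitoring systems are often scheduled by designing one rule per sensor and then resolving conflicts. For unstable plants the penalty grows exponentially with the Age of Information (AoI), so rare conflicts can dominate the cost. This paper studies that loss in the dual-AoI model, with random buffered arrivals and an observed shared channel state. We assume that all success probabilities lie in $[\delta,1-\delta]$. Consider any per-sensor rules that request at most $m\ge1$ transmissions per slot on average, conditionally on the shared channel history. We construct an online scheduler that never makes more than $m+O(\sqrt{m\ell}+\ell)$ transmissions per slot, where $\ell=\ln(m/(\epsilon\delta))$. It increases every tail probability of every sensor's age by a factor of at most $1+\epsilon$. The bound does not depend on the number of sensors, the penalties, the arrival rates or the channel memory. For Markov models, one linear program then gives a policy that, with spare bandwidth, comes within a factor $1+\epsilon$ of the optimal cost for any nondecreasing penalties. The program has polynomial size in the number of sensors and an age cap when there is no shared state, and is exponential in that cap otherwise. Examples show that the spare bandwidth and the conditioning on the channel history are both needed to attain the decoupled bound.

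## I. Introduction

A monitoring center that tracks many processes can poll only a few sensors in each slot. The quality of each estimate depends on the age of the last delivered packet. For an unstable plant, the estimation error grows exponentially with this age.

Zhang, Cao and Cao [1] formulated this scheduling problem with random arrivals, one-packet buffers and a shared Gilbert–Elliott (GE) channel. Their model tracks the age at the local sensor (AoLI) and the age at the receiver (AoRI). The joint state space is exponential in the number of sensors, so they replace the value function by a sum of per-sensor functions. The resulting policy is nearly optimal in simulations with two or three sensors, but its analytical benchmark is only a randomized policy. For the untruncated penalty $e^{r\Delta}-1$, with $N$ sensors and $M$ transmissions per slot, that benchmark has infinite cost whenever $e^r(1-M/N)\ge1$.

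The underlying question is how much is lost by designing the sensors separately. Existing arguments show that most requests are granted most of the time. This suffices for bounded costs, but an exponential penalty can be dominated by events of very small probability. A guarantee for such penalties must control the *relative* error of every tail probability. It must do so even when overload persists, and even when reliable links compete with unreliable ones.

This paper gives such a guarantee. All results assume that success probabilities lie in $[\delta,1-\delta]$. The contributions are as follows.

1. We convert any decoupled policy of conditional mean load $m$ into a scheduler with a hard limit of $m+O(\sqrt{m\ell}+\ell)$ transmissions. Every age tail is preserved up to a factor $1+\epsilon$, in every slot and along almost every path of the shared channel (Theorem 1). For $m=1$, the bandwidth is $O(\ln(1/(\epsilon\delta)))$ however many sensors there are.
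2. Up to this spare bandwidth and this factor, the scheduling problem is equivalent to its decoupled relaxation, for all nondecreasing penalties (Theorem 2).
3. For stationary Markov models, we obtain a near-optimal policy from one linear program (Theorem 3). If the penalty tails decay geometrically and there is no shared state, this is a polynomial-time approximation scheme with spare bandwidth. With a shared state, the same tail condition and $M$ proportional to $N$, large systems need no spare bandwidth and the program has size $O(N)$.

Section II reviews earlier work, and Section III states the model. Section IV presents the policy and its guarantees. Section V gives the examples, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $[u,k]$ is the set of integers from $u$ to $k$, which is empty if $u>k$. An empty product equals one, and $\mathbf 1\{\cdot\}$ is an indicator. Constants in $O(\cdot)$ are absolute unless stated otherwise.

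## II. Related Works

For linear AoI with random arrivals, Kadota and Modiano [2] proved constant-factor guarantees. Most work on nonlinear penalties starts from Whittle's relaxation [3], which imposes the bandwidth limit only on average. Indices have been derived for general penalties [4], for buffered arrivals [5], and for unbuffered arrivals over lossy links [6]. For unstable plants, Wu et al. [7] derived an index policy and argued its asymptotic optimality under the conditions of Weber and Weiss [8]. Liu et al. [9] characterized stabilizability over Markov channels. We know of no earlier multiplicative cost guarantee for exponential penalties that is uniform in the number of sensors.

The closest results concern large weakly coupled systems. Tang et al. [10] truncate a relaxed AoI policy and prove asymptotic optimality. Hong et al. [11] steer a real system by independent simulated copies of its arms, an idea that we also use. Zhang, Hong and Wang [12] obtain an additive $O(1/\sqrt N)$ gap per arm for heterogeneous finite-state arms, with bounded rewards, a mixing assumption and a budget proportional to $N$. Brown and Zhang [13] treat a shared exogenous signal under finite-horizon and discounted criteria. Conditioning the relaxation on the history of that signal is their idea, and our relaxation is its average-cost counterpart.

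Comparing an algorithm with an optimum that has fewer resources is standard in online scheduling [14]. For hard deadlines on reliable channels, Bar-Noy and Ladner [15] showed that logarithmically many extra channels suffice. Square-root margins are classical in queueing [16]. Contention resolution schemes [17] guarantee that each request survives with a given probability, whereas we need a multiplicative bound on failure over every time window. Our count of repeated overloads is in the spirit of the witness argument of Moser and Tardos [18]. Table I summarizes the comparison.

**Table I. Comparison with related works**

| Work | Objective | Shared state | Guarantee |
|---|---|---|---|
| [1] | Nonlinear AoI | Yes | Improves on a randomized policy |
| [2] | Linear AoI | No | Constant factor, $M=1$ |
| [7], [10] | Estimation error; linear AoI | No | Asymptotic, $M/N$ fixed |
| [12] | Bounded average reward | No | Additive gap, $M/N$ fixed |
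| [13] | Finite-horizon or discounted reward | Yes | Additive gap |
| This work | Any nondecreasing AoI penalty | Yes | Factor $1+\epsilon$ with spare bandwidth, all $N$ and $M$ |

## III. System Model and Problem Formulation

### A. Channel and Arrival Model

There are $N$ sensors, and the slots are $k=1,2,\ldots$. The shared channel is a process $\vartheta=(\vartheta(k))$ on a finite set $\Theta$. Sensor $i$ has a local process $z_i=(z_i(k))$ on a finite set $\mathcal Z$. These $N+1$ processes are mutually independent, and their laws are otherwise arbitrary.

The value $z_i(k)$ determines whether a packet arrives at sensor $i$ in slot $k$. The pair $(\vartheta(k),z_i(k))$ determines the success probability $p_i(k)$. This covers a shared GE channel with Bernoulli or Markov arrivals, as in [1]. It also covers independent fading at each sensor.

**Assumption 1.** There is $\delta\in(0,1/2]$ such that $\delta\le p_i(k)\le1-\delta$ for all $i$ and $k$.

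This assumption is in force throughout. It excludes perfectly reliable channel states and complete outages.

Let $U_i(k)$ be independent uniform variables on $(0,1)$, independent of the processes above, and put $X_i(k)=\mathbf 1\{U_i(k)\le p_i(k)\}$. The decision $d_i(k)=1$ means that sensor $i$ transmits. The transmission succeeds if $X_i(k)=1$.

Before deciding in slot $k$, the scheduler knows $\vartheta$ and all $z_i$ up to slot $k$, together with the outcomes of earlier transmissions. It may randomize. For a sensor that does not transmit, the scheduler can draw $X_i(k)$ itself. We may therefore assume that it knows $X_i(v)$ for all $i$ and all $v<k$.

### B. AoI Functions

Each buffer keeps the latest packet. Starting from $\Delta_i^L(0)=0$ and $\Delta_i^R(1)=1$, the AoLI and AoRI evolve as

$$
\Delta_i^L(k)=\begin{cases}0,&\text{arrival in slot }k,\\ \Delta_i^L(k-1)+1,&\text{otherwise,}\end{cases}
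\qquad
\Delta_i^R(k+1)=\begin{cases}\Delta_i^L(k)+1,&d_i(k)X_i(k)=1,\\ \Delta_i^R(k)+1,&\text{otherwise.}\end{cases}
$$

These are the dynamics of [1], with the decision index shifted by one slot. Additional transmissions never increase the AoRI.

For $1\le t\le k$, let $\tau$ be the first slot, not earlier than $k-t+1$, in which a packet arrives at sensor $i$. Put $\tau=\infty$ if there is none. Then

$$
\Delta_i^R(k+1)>t\iff d_i(v)X_i(v)=0\ \text{ for all }v\in[\tau,k]. \tag{1}
$$

For $t>k$, the event on the left is impossible.

Sensor $i$ has a nonnegative nondecreasing penalty $f_i$. The examples in [1] are $e^{r\Delta}-1$ and the trace of the error covariance of a remote Kalman estimator. We will use the identity

$$
f_i(\Delta)=f_i(1)+\sum_{t\ge1}\big(f_i(t+1)-f_i(t)\big)\mathbf 1\{\Delta>t\}. \tag{2}
$$

### C. Problem Formulation

A policy has *bandwidth* $M$ if $\sum_i d_i(k)\le M$ in every slot.

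**Problem 1.** Among the policies $\pi$ of bandwidth $M$, minimize

$$
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i=1}^N\mathbb E\big[f_i(\Delta_i^R(k))\big]. \tag{3}
$$

The infimum is denoted by $J^*(M)$.

## IV. The Proposed Scheduling Policy

We first define the relaxation and a rule for serving an ordered list. We then build the scheduler and show how to compute its input.

### A. The Decoupled Relaxation

A *decoupled policy* gives each sensor a rule that produces requests $\hat d_i(k)\in\{0,1\}$. The request in slot $k$ may depend on $\vartheta$ and $z_i$ up to slot $k$, on $X_i$ before slot $k$, and on an independent private random seed. The policy has *load* $m$ if, almost surely,

$$
\sum_{i=1}^N\mathbb E\big[\hat d_i(k)\mid\vartheta\big]\le m\quad\text{for every }k. \tag{4}
$$

By causality, conditioning on the whole path $\vartheta$ in (4) is the same as conditioning on its history up to slot $k$.

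Let $\hat\Delta_i$ be the AoRI that would result if every request were granted. Let $V(m)$ be the infimum of (3), with $\hat\Delta_i$ in place of $\Delta_i^R$, over the decoupled policies of load $m$.

**Lemma 1.** For every policy $\pi$ of bandwidth $M$, there is a decoupled policy of load $M$ such that, given $\vartheta$, each $\hat\Delta_i$ has the same law as $\Delta_i^R$ under $\pi$.

*Proof.* Sensor $i$ uses its seed to simulate the other sensors and the randomization of $\pi$. It runs $\pi$ on these simulated data, its own data and the true shared channel. It requests whenever $\pi$ schedules it. Given $\vartheta$, the pair $(\hat d_i,\hat\Delta_i)$ then has the law of $(d_i,\Delta_i^R)$. Summing the conditional means gives (4). ∎

### B. The List Rule

Fix $\beta\in(0,1/2]$ and an ordered list of sensors. In slot $k$, the *list rule* sets $\Pi=1$ and scans the list from the front. It selects member $j$ if $j$ is in one of the first two positions, or if

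$$
\Pi>1-p_j(k). \tag{5}
$$

After selecting $j$, it replaces $\Pi$ by $\Pi(1-\beta p_j(k))$.

The selected members transmit. Those that succeed are said to be *served*, and each of them either leaves the list or moves to its back. No other member leaves, and newcomers join at the back.

Let $\mathcal F_u$ be generated by the entire paths of $\vartheta$ and all $z_j$, all seeds, the scheduler's internal randomness, and the variables $U_j(v)$ with $v<u$. The list scanned in slot $u$ is required to be $\mathcal F_u$-measurable. Put

$$
q_i(u,k)=\prod_{v=u}^k\big(1-p_i(v)\big).
$$

**Lemma 2.** The list rule has the following properties.

1. It selects at most $R(\beta)=2+5\ln(1/\delta)/\beta$ members per slot.
2. If $i$ is on the list in slot $u$ with $n$ members ahead of it, then
$$
\Pr\{i\text{ is not served in }[u,k]\mid\mathcal F_u\}\le(1-\beta)^{-n}q_i(u,k).
$$

*Proof.* See Appendix A.

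Thus a member is as well protected as a sensor that transmits in every slot, up to a factor that depends only on its initial position.

### C. The Tail-Preserving Scheduling Policy

Fix $m\ge1$ and $\epsilon\in(0,1)$. For a positive integer $\Lambda$, let $g\ge2$ be the least integer with $2g(g-1)\Lambda\ge m+1$, and put

$$
s=2g\Lambda,\qquad M_1=gs,\qquad K=\lceil6s/\delta\rceil,\qquad\beta=\frac1{24g+1}.
$$

Choose the least $\Lambda$ for which

$$
18KM_1e^{-\Lambda/4}\le\epsilon\delta. \tag{6}
$$

The scheduler maintains a set of *banned* sensors, a *rescue list*, a timer $Z$, and a *guard* that holds at most one sensor. Initially $Z=0$ and the other three are empty.

> **Algorithm 1: Tail-Preserving Scheduling Policy, slot $k$**
>
> 1. Compute the requests $\hat d_j(k)$ of the decoupled policy. The *candidates* are the requesting sensors that are not banned.
> 2. While there are more than $M_1$ candidates, perform a *round*. Split the $M_1$ candidates of lowest index, in order, into $s$ groups of size $g$. Pick one sensor uniformly and independently from each group. Ban the picked sensors, remove them from the candidates, and append those not already on the rescue list to its back. Add $K$ to $Z$.
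> 3. Schedule the remaining candidates, the members selected from the rescue list by the list rule with parameter $\beta$, and the sensor held by the guard.
> 4. Observe or draw all $X_j(k)$. Each served member moves to the back of the rescue list if it is banned, and leaves the list otherwise.
> 5. Release the guard's sensor $j$ if $X_j(k)=1$. If the guard is now vacant, it takes a uniformly random one of the remaining candidates of this slot, if there are any.
> 6. If $Z>0$, decrease $Z$ by one. If $Z$ thereby reaches zero, lift all bans.

The requests are computed as if all earlier requests had been granted. They are therefore unaffected by conflicts, and are independent across sensors given $\vartheta$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Put

$$
\ell=\ln\frac{m}{\epsilon\delta},\qquad S(m)=C\big(\sqrt{m\ell}+\ell\big).
$$

Under Assumption 1, for every decoupled policy of load $m\ge1$, Algorithm 1 has bandwidth $m+S(m)$. For all $i$, $k$ and $t$, it satisfies, almost surely,

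$$
\Pr\{\Delta_i^R(k)>t\mid\vartheta\}\le(1+\epsilon)\Pr\{\hat\Delta_i(k)>t\mid\vartheta\}. \tag{7}
$$

*Proof.* See Appendix B.

**Remark 1.** Each component removes one obstacle.

- Bans prevent the same sensors from causing overload repeatedly. This makes $b$ rounds in one congestion period exponentially unlikely in $b$, even if requests are strongly correlated in time.
- The rescue list bounds the harm done by a ban.
- The guard limits the number of consecutive failed requests during which a sensor is exposed to a ban. This makes (7) uniform in $t$.

**Theorem 2.** Under Assumption 1, for every $M\ge1$ and all nonnegative nondecreasing penalties,

$$
V(M)\le J^*(M)\qquad\text{and}\qquad J^*\big(M+S(M)\big)\le(1+\epsilon)V(M).
$$

*Proof.* The first inequality follows from Lemma 1. By (2) and (7), Algorithm 1 satisfies $\mathbb E f_i(\Delta_i^R(k))\le(1+\epsilon)\mathbb E f_i(\hat\Delta_i(k))$ for all $i$ and $k$. Sum over $i$, average over $k$, and take the infimum over decoupled policies. ∎

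**Remark 2.** Algorithm 1 does not use the penalties. The factor $1+\epsilon$ therefore remains valid when an exponential penalty is arbitrarily close to making the cost infinite. Lemma 1 and Theorem 1 also describe the achievable age distributions of the individual sensors, up to the same factor and spare bandwidth.

### D. Computation of a Near-Optimal Policy

**Assumption 2.** The processes $\vartheta,z_1,\ldots,z_N$ are stationary Markov chains.

Let $\bar F_i(t)$ be the probability that $\Delta_i^R(k+1)>t$ when sensor $i$ transmits in every slot. By (1) and stationarity, it is the same for all $k\ge t$. Define

$$
\Gamma(D)=\sum_i\sum_{t\ge D}\big(f_i(t+1)-f_i(t)\big)\bar F_i(t),\qquad J^\circ=\sum_if_i(1)+\Gamma(1).
$$

Then $J^\circ$ is the cost with unlimited bandwidth, so it is a lower bound for every policy. We assume $J^\circ<\infty$, since otherwise every policy has infinite cost. It follows that $\Gamma(D)\to0$ as $D\to\infty$.

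Fix positive integers $D$ and $H$, and let $L=(H+1)D$. An *episode* is a block of $L$ slots in which the ages are computed as if the system had just started. The state of a sensor in an episode is $y=(z,y^L,y^R)$, where $y^L$ and $y^R$ are its two ages capped at $D$. Let $P_i^1(y)$ be the law of the initial state. Let $P_i(y'\mid y,d,\theta)$ be the transition law under action $d$ and shared state $\theta$.

For each channel history $h\in\Theta^k$ of positive probability, $1\le k\le L$, introduce variables $x_i(h,y,d)\ge0$. They represent state-action probabilities conditional on $h$. Let $W(\mu)$ be the value of the linear program

$$
\begin{aligned}
\min\quad&\frac1{HD}\sum_{k=D+1}^{L}\sum_{h\in\Theta^k}\Pr(h)\sum_{i,y,d}f_i(y^R)\,x_i(h,y,d)\\
\text{s.t.}\quad&\sum_dx_i(h,y,d)=P_i^1(y),&&h\in\Theta^1,\\
&\sum_{d'}x_i(h\theta,y',d')=\sum_{y,d}x_i(h,y,d)P_i(y'\mid y,d,h_k),&&h\in\Theta^k,\ k<L,\\
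&\sum_{i,y}x_i(h,y,1)\le\mu,&&\text{all }h.
\end{aligned} \tag{8}
$$

Here $h\theta$ is $h$ extended by $\theta$, and $h_k$ is the last entry of $h$. The program has $O(NLD^2|\mathcal Z||\Theta|^L)$ variables and constraints.

**Theorem 3.** Under Assumptions 1 and 2, let $\mu\ge1$, $\beta_0\in(0,1/2]$ and $m=(1+1/H)\mu$. Then $W(\mu)\le J^*(\mu)$. Moreover, an optimal solution of (8) yields an explicit policy $\pi$ of bandwidth $m+S(m)+R(\beta_0)$ with

$$
J(\pi)\le(1+\epsilon)W(\mu)+4^{\beta_0N}\Gamma(D). \tag{9}
$$

*Proof.* See Appendix C.

The cap $D$ affects only the size of the program. The cost in (9) is the original, untruncated one. To bound $D$, suppose that for some $\chi\ge1$ and $\sigma>0$,

$$
\Gamma(D)\le\chi J^\circ e^{-\sigma D}\quad\text{for all }D. \tag{10}
$$

Such constants exist for both penalties of [1] whenever $J^\circ<\infty$. Indeed, the penalty increments and $\bar F_i(t)$ are linear recurrent sequences, and so is their product. A linear recurrent sequence that tends to zero decays geometrically.

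**Corollary 1.** Suppose that Assumptions 1 and 2 and condition (10) hold, and that $|\Theta|=1$. Independent Markov arrivals and fading are allowed. For every integer $M\ge1$, there is a policy of bandwidth $M+O(\sqrt{M\ell}+\ell)$, where $\ell=\ln(M/(\epsilon\delta))$, with cost at most $(1+2\epsilon)J^*(M)$. It is obtained from a linear program with $O(NMD^3|\mathcal Z|)$ variables and constraints, where $D=\lceil(N+\ln(\chi/\epsilon))/\sigma\rceil$.

**Corollary 2.** Fix $\epsilon,\delta,\chi,\sigma,|\Theta|,|\mathcal Z|$ and $\rho>0$. Suppose that Assumptions 1 and 2 and condition (10) hold, and that $M\ge\rho N$. For all sufficiently large $N$, there is a policy of bandwidth $M$ with cost at most $(1+\epsilon)J^*(M)$. It is obtained from a linear program with $O(N)$ variables and constraints. The threshold on $N$ and the implied constant depend only on the fixed parameters.

*Proof.* See Appendix D for both corollaries.

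## V. Example Study

The following three examples show which features of Theorem 2 are necessary. All sensors have Bernoulli arrivals of rate $\lambda$ and the penalty $\mathbf 1\{\Delta>t\}$.

### A. Spare Bandwidth Is Needed

For every fixed integer $M\ge1$, the ratio $J^*(M)/V(M)$ is unbounded.

Take $\lambda=1$, $p_i=1/2$ and $N=M(n+2)/2$ with $n$ even. Let each sensor alternate between idling for $n$ slots and requesting until it succeeds. Start this cycle from its stationary law. The request probability is $2/(n+2)$, so the load is $M$. Hence $V(M)\le N2^{n-t}$ for $t\ge n$.

Under bandwidth $M$, the number of successes in $t$ slots is stochastically at most $\mathrm{Bin}(Mt,1/2)$. If this number is below $N$, some age exceeds $t$. Thus

$$
J^*(M)\ge\Pr\{\mathrm{Bin}(Mt,1/2)<N\}.
$$

Let $t=n+2+2\lfloor\sqrt n\rfloor$ and $n\to\infty$. The lower bound has a positive limit by the central limit theorem, whereas $N2^{n-t}\to0$.

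### B. The Order of the Margin Is Sharp at High Accuracy

Take $N=2m$, $\lambda=p_i=1/2$ and $t=1$. Requesting upon each arrival has load $m$ and cost $3m/2$.

Let $B\sim\mathrm{Bin}(2m,1/2)$ be the number of arrivals in a slot. For an integer bandwidth $M$,

$$
J^*(M)\ge2m-\tfrac12\mathbb E\min\{B,M\}\ge\tfrac32m+\tfrac12\Pr\{B>M\}.
$$

Consequently, $J^*(M)\le(1+m^{-2})V(m)$ requires $\Pr\{B>M\}\le3/m$. The standard binomial tail estimate [19, Ch. VII] then gives

$$
M\ge m+(1-o(1))\sqrt{m\ln m}.
$$

For $\epsilon=m^{-2}$, this matches $S(m)$ up to a constant factor.

### C. The Channel History Is Needed

Let $V_0(M)$ be the weaker relaxation that limits only the long-run mean number of requests in each *current* channel state. This corresponds to one transmission price per channel state. For all positive integers $M$ and $a$, the ratio $J^*(aM)/V_0(M)$ is unbounded. So no constant factor of extra bandwidth attains this weaker bound.

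Let $\vartheta(k)$ be independent fair bits. Take $\lambda=1$, $N=2aM$ and $\delta=1/(2t)$. The success probability is $\delta$ in state $0$ and $1-\delta$ in state $1$.

With probability $t2^{-t}$, exactly one of the last $t$ slots is in state $1$. Given such a channel path, the mean number of successes in these slots is at most $aM(1+\delta t)=3N/4$. Hence $J^*(aM)\ge Nt2^{-t}/4$.

Now let each sensor request when $\vartheta(k)=1$ and its AoRI is at least $n=8a$. Its successes are at least $n$ slots apart. It therefore makes at most $2/n$ requests per slot on average, or $4/n$ per slot of state $1$. Since $4N/n=M$, this policy is feasible for $V_0(M)$. For $t\ge n$, it gives

$$
V_0(M)\le N\Big(\frac{1+\delta}2\Big)^{t-n+1}\le N2^{n-t}.
$$

The ratio is at least $t2^{-n-2}$, which tends to infinity with $t$.

## VI. Conclusion

When success probabilities are bounded away from zero and one, designing the sensors separately costs a square-root margin of bandwidth and a factor $1+\epsilon$ in each age tail. This holds for any number of sensors and any shared channel law, provided that the mean load is controlled conditionally on the channel history. For Markov models it yields near-optimal policies for untruncated exponential penalties.

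The constants in the margin are large and have not been optimized, so the result does not improve on dynamic programming for a few sensors. We have not treated success probabilities equal to zero or one. With a shared state and $N/M$ unbounded, Theorems 1–3 still apply, but we do not obtain a polynomial-time method for solving the relaxation.

## Appendix A: Proof of Lemma 2

For part 1, put $y=1/\Pi-1$, which never decreases during a scan. If member $j$ passes the test (5), then

$$
p_j(k)/\Pi\ge\max\{y,\delta\}\ge(y+\delta)/2.
$$

The update increases $y$ by at least $\beta p_j(k)/\Pi$. It therefore multiplies $y+\delta$ by at least $1+\beta/2$.

Initially $y+\delta=\delta$. The test can be passed only while $\Pi>\delta$, and hence only while $y+\delta<1/\delta$. Since $\ln(1+\beta/2)\ge2\beta/5$, fewer than $1+5\ln(1/\delta)/\beta$ members pass. The first member always passes, so at most one member is selected without passing.

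For part 2, put $c=1/(1-\beta)$. Let $I_v$ indicate that $i$ has not been served in $[u,v-1]$. On this event, let $n_v$ be the number of members ahead of $i$ in slot $v$. Each served member ahead of $i$ reduces this number by one, and nobody moves ahead of $i$.

If $i$ is selected in slot $v$, it remains unserved with probability $1-p_i(v)$. If $i$ is not selected, independence of the outcomes gives

$$
\mathbb E[c^{n_{v+1}-n_v}\mid\mathcal F_v]=\prod_{j\text{ selected, ahead of }i}\big(1-\beta p_j(v)\big)\le1-p_i(v).
$$

The last inequality holds because the product is the value of $\Pi$ when $i$ fails the test. In both cases,

$$
\mathbb E[I_{v+1}c^{n_{v+1}}\mid\mathcal F_v]\le\big(1-p_i(v)\big)I_vc^{n_v}.
$$

Iterating from $u$ to $k$ and using $c^{n_{k+1}}\ge1$ proves the claim. ∎

## Appendix B: Proof of Theorem 1

Let $\omega_j$ consist of the path $z_j$, all the variables $U_j(k)$, and the seed of sensor $j$. The $\omega_j$ are independent of one another and of $\vartheta$. All requests of sensor $j$ are functions of $(\vartheta,\omega_j)$.

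Fix a sensor $i$. Write $\Pr_i$ and $\mathbb E_i$ for probability and expectation conditional on $(\vartheta,\omega_i)$. A sensor is *banned in slot $u$* if it is banned after line 2 of that slot. Every banned sensor is on the rescue list.

### Step 1: Bandwidth

By the minimality of $g$, we have $2(g-1)(g-2)\Lambda<m+1$. Therefore

$$
M_1=2g^2\Lambda<m+1+6g\Lambda,\qquad g\le2+\sqrt{\frac{m+1}{2\Lambda}}.
$$

In particular, $M_1=O(m+\Lambda)$ and $K=O((m+\Lambda)/\delta)$. Condition (6) thus holds when $\Lambda$ is a sufficiently large absolute multiple of $\ell$, so the chosen $\Lambda$ is $O(\ell)$.

Condition (6) also gives $\Lambda\ge4\ln(1/\delta)$, whence $R(\beta)=O(g\Lambda)$. The number of scheduled sensors is at most

$$
M_1+R(\beta)+1\le m+O(g\Lambda)\le m+O\big(\sqrt{m\ell}+\ell\big).
$$

### Step 2: The number of rounds

A *congestion period* starts with a round performed when $Z=0$. It ends in the slot in which $Z$ returns to zero. A period with $b$ rounds lasts exactly $bK$ slots, and no ban is lifted before its end.

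Let $\varrho(u)$ be the number of rounds, up to and including slot $u$, of the period containing $u$. Put $\varrho(u)=0$ outside these periods. We show that

$$
\Pr\nolimits_i\{\varrho(u)\ge b\}\le2\xi^b\quad(b\ge1),\qquad\xi=2eKe^{-\Lambda}. \tag{11}
$$

Note that $\xi\le1/2$ by (6).

Fix slots $k_1\le\cdots\le k_b$. Let $E_a$ be the event that a congestion period starts in slot $k_1$ and that its first $a$ rounds occur in slots $k_1,\ldots,k_a$. Let $E_0$ be the sure event.

Condition for now on $\vartheta$ and all $\omega_j$. The requests are then fixed, and the rounds depend only on the random picks. Put $\alpha=1/(g-1)$ and

$$
w_j^{(a)}=1+\alpha\sum_{v=a+1}^b\hat d_j(k_v).
$$

On $E_a$, let $\Psi_a$ be the product of $w_j^{(a)}$ over all sensors not picked in the first $a$ rounds of the period. In particular, $\Psi_b=1$.

The event $E_{a+1}$ is decided before the picks of round $a+1$ are made. Consider a group $G$ in that round, and write $w_j=w_j^{(a+1)}\ge1$. The members of $G$ request in slot $k_{a+1}$ and have not been picked earlier in the period. Their factors in $\Psi_a$ are therefore $w_j+\alpha$. Their expected contribution to $\Psi_{a+1}$ is

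$$
\begin{aligned}
\Big(\prod_{j\in G}w_j\Big)\frac1g\sum_{j\in G}\frac1{w_j}
&=\Big(\prod_{j\in G}w_j\Big)\Big(1-\sum_{j\in G}\frac{1-1/w_j}g\Big)\\
&\le\prod_{j\in G}w_j\Big(1-\frac{1-1/w_j}g\Big)
=\prod_{j\in G}\frac{w_j+\alpha}{1+\alpha}.
\end{aligned}
$$

Here we used $1-\sum x_j\le\prod(1-x_j)$ for $0\le x_j\le1$. The picks in different groups are independent, and the factors of the other sensors do not increase. Hence

$$
\mathbb E[\mathbf 1_{E_{a+1}}\Psi_{a+1}]\le(1+\alpha)^{-M_1}\,\mathbb E[\mathbf 1_{E_a}\Psi_a].
$$

The conditional probability of $E_b$ is therefore at most $(1+\alpha)^{-bM_1}\Psi_0$.

Now average over the independent $\omega_j$ with $j\ne i$. The factor of sensor $i$ in $\Psi_0$ is at most $1+\alpha b$, so (4) gives $\mathbb E_i\Psi_0\le e^{\alpha b(m+1)}$. Our parameters satisfy

$$
\alpha(m+1)\le s,\qquad M_1\ln(1+\alpha)=-gs\ln(1-1/g)\ge s+\frac s{2g}=s+\Lambda.
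$$

Thus $\Pr_i(E_b)\le e^{-b\Lambda}$.

If $\varrho(u)=b$, then all $b$ rounds lie in $[u-bK+1,u]$. There are at most $\binom{bK+b-1}b\le(2eK)^b$ choices of $k_1\le\cdots\le k_b$ in this interval. It follows that $\Pr_i\{\varrho(u)=b\}\le\xi^b$, and summing gives (11).

### Step 3: The length of the rescue list

Let $n(u)$ be the number of members other than $i$ on the list scanned in slot $u$. Put $c=1/(1-\beta)=1+1/(24g)$. We show that, for every $u$,

$$
\mathbb E_i\big[\mathbf 1\{\varrho(u)\ge1\}\,c^{2n(u)}\big]\le\zeta^2,\qquad\zeta=9Ke^{-\Lambda/4}. \tag{12}
$$

At the end of each congestion period, declare all members of the list *old*. A member ceases to be old when it is served. The old members always form a prefix of the list. Every other member has been picked in the current period.

Let $O(v)$ count the old members other than $i$ at the scan of slot $v$. Then

$$
n(u)\le O(u)+s\varrho(u). \tag{13}
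$$

If $O(v)\ge1$, the foremost old member $j\ne i$ is in one of the first two positions, so it is selected. In this case put $Y(v)=\mathbf 1\{U_j(v)\le\delta\}$. Otherwise, let $Y(v)$ be an auxiliary independent Bernoulli$(\delta)$ variable. The index $j$ is determined before the outcomes of slot $v$. Under $\Pr_i$, the $Y(v)$ are therefore independent Bernoulli$(\delta)$ variables. If $O(v)\ge1$ and $Y(v)=1$, an old member other than $i$ is served.

Suppose that $O(u)\ge1$. Let $x\ge0$ be maximal such that $O\ge1$ throughout $[u-x,u]$. Then $O(u-x-1)=0$, and a congestion period ends in slot $u-x-1$.

Each period that ends in $[u-x,u-1]$ lies entirely within this interval. These periods thus contain at most $\lfloor x/K\rfloor$ rounds in total. The end of a period adds at most $s$ old members for each of its rounds. Consequently,

$$
O(u)\le s\varrho(u-x-1)+s\lfloor x/K\rfloor-\sum_{v=u-x}^{u-1}Y(v). \tag{14}
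$$

For $b\ge1$, let $G_b$ be the event that both of the following hold:

- $\varrho(u-x')<\max\{b,x'/K\}$ for every $0\le x'<u$;
- $\sum_{v=u-x'}^{u-1}Y(v)\ge\delta x'/2$ for every $bK\le x'<u$.

Assume $G_b$. If $x\ge bK$, then (14) gives $O(u)<3sx/K-\delta x/2\le0$, a contradiction. Hence $x<bK$, and (14) gives $O(u)\le2s(b-1)$. This bound is also true if $O(u)=0$. Together with (13), we obtain

$$
\varrho(u)\le b-1\quad\text{and}\quad n(u)\le3s(b-1)\qquad\text{on }G_b. \tag{15}
$$

By (11), the first condition in $G_b$ fails with probability at most

$$
2(bK+1)\xi^b+2K\sum_{b'>b}\xi^{b'}\le6bK\xi^b.
$$

By the Chernoff bound, the second fails with probability at most

$$
\sum_{x'\ge bK}e^{-\delta x'/8}\le\frac9\delta\,e^{-3sb/4}\le K\xi^b.
$$

The last step uses $s\ge4\Lambda$ and $K\ge6s/\delta$. Hence

$$
\Pr\nolimits_i(G_b^c)\le(7K\xi)^b\le(39K^2e^{-\Lambda})^b.
$$

Let $\nu\ge0$ be the least integer for which $G_{\nu+1}$ holds. By (15), $\varrho(u)\le\nu$ and $n(u)\le3s\nu$. Also, $\nu\ge b$ implies $G_b^c$. Since $c^{6s}\le e^{\Lambda/2}$, the left side of (12) is at most

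$$
\sum_{b\ge1}\big(39K^2e^{-\Lambda/2}\big)^b\le78K^2e^{-\Lambda/2}\le\zeta^2.
$$

Here the ratio of the series is below $1/2$ by (6). This proves (12).

### Step 4: The guard

Let $\mathcal A_v$ be the event that $i$ is not banned in slot $v$ and is not held by the guard at the end of that slot.

Suppose that $(\vartheta,\omega_i)$ gives $\hat d_i(v)=1$ and $X_i(v)=0$. Condition also on the evolution up to line 3 of slot $v$. If $i$ is banned or is already held by the guard, then $\mathcal A_v$ fails.

Otherwise, $i$ is one of at most $M_1$ remaining candidates. The guard is vacant in line 5 with probability at least $\delta$, and it then takes $i$ with probability at least $1/M_1$. Thus the conditional probability of $\mathcal A_v$ is at most $1-\delta/M_1$.

For any $a$ such slots $v_1<\cdots<v_a$ determined by $(\vartheta,\omega_i)$, successive conditioning gives

$$
\Pr\nolimits_i(\mathcal A_{v_1}\cap\cdots\cap\mathcal A_{v_a})\le(1-\delta/M_1)^a. \tag{16}
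$$

### Step 5: Comparison of the tails

Fix $1\le t\le k$, and let $\tau$ be as in (1). Put

$$
F=\{\Delta_i^R(k+1)>t\},\qquad\hat F=\{\hat\Delta_i(k+1)>t\}.
$$

Let $u_0<u_1<\cdots$ be the slots from $\tau$ onward in which $i$ requests, with the value $\infty$ once there are no more. For $a\ge0$, define

$$
\begin{aligned}
\mathcal C_a&=\{u_a\le k,\ X_i(u_0)=\cdots=X_i(u_{a-1})=0\},\\
\mathcal B_a&=\mathcal A_{u_0}\cap\cdots\cap\mathcal A_{u_{a-1}}\cap\{i\text{ is banned in slot }u_a\}.
\end{aligned}
$$

On $F\setminus\hat F$, there is a slot $w\in[\tau,k]$ with $\hat d_i(w)X_i(w)=1$ in which $i$ does not transmit. So $i$ is banned in slot $w$. Let $a$ be the least index such that $i$ is banned in slot $u_a$. Then $u_a\le w$.

The earlier requests in the window were granted. By $F$, they all failed, so $\mathcal C_a$ holds. If the guard had held $i$ at the end of one of those slots, then $i$ would have kept transmitting until a success, at the latest in slot $w$. This contradicts $F$, so $\mathcal B_a$ holds. Finally, $i$ is on the rescue list in slot $u_a$, and by $F$ it is not served in $[u_a,k]$.

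The event $\{u_a=u\}\cap\mathcal C_a\cap\mathcal B_a$ belongs to $\mathcal F_u$. Applying Lemma 2 for each $u$ and summing gives

$$
\Pr\{F\setminus\hat F\mid\vartheta\}\le\sum_{a\ge0}\mathbb E\big[\mathbf 1_{\mathcal C_a}\mathbf 1_{\mathcal B_a}\,c^{n(u_a)}q_i(u_a,k)\,\big|\,\vartheta\big]. \tag{17}
$$

Given $(\vartheta,\omega_i)$, the slot $u_a$, the event $\mathcal C_a$ and the number $q_i(u_a,k)$ are fixed. Moreover, $\mathcal B_a$ implies $\varrho(u_a)\ge1$. By the Cauchy–Schwarz inequality, (12) and (16), on $\mathcal C_a$ we have

$$
\mathbb E_i\big[\mathbf 1_{\mathcal B_a}c^{n(u_a)}\big]\le\zeta\,(1-\delta/M_1)^{a/2}. \tag{18}
$$

Next, $\{u_a=u\}\cap\mathcal C_a$ also belongs to $\mathcal F_u$. Given $\mathcal F_u$, the number $q_i(u,k)$ is the probability that $X_i$ vanishes throughout $[u,k]$. Therefore

$$
\mathbb E\big[\mathbf 1_{\mathcal C_a}q_i(u_a,k)\mid\vartheta\big]
=\Pr\{\mathcal C_a,\ X_i=0\text{ on }[u_a,k]\mid\vartheta\}
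\le\Pr\{\hat F\mid\vartheta\}. \tag{19}
$$

The inequality holds because, on the event in the middle, no request in $[\tau,k]$ succeeds.

Combining (17)–(19) with $\sum_{a\ge0}(1-\delta/M_1)^{a/2}\le2M_1/\delta$ and (6), we obtain

$$
\Pr\{F\setminus\hat F\mid\vartheta\}\le\frac{2M_1\zeta}\delta\Pr\{\hat F\mid\vartheta\}\le\epsilon\Pr\{\hat F\mid\vartheta\}.
$$

This proves (7). For the remaining values of $t$, the two events in (7) are both sure or both impossible. ∎

## Appendix C: Proof of Theorem 3

In slots $D+1,\ldots,L$ of an episode, every packet that arrived before the episode has age greater than $D$. In these slots, $y^R$ therefore equals the true capped AoRI produced by the same transmissions. It is an upper bound on the true capped AoRI if additional transmissions take place.

*The lower bound.* Take a policy of bandwidth $\mu$ and any block of $L$ slots. Let $x_i(h,y,d)$ be the probability of episode state $y$ and action $d$, given the channel history $h$ within the block.

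Stationarity and independence give the first constraint in (8). Given the current shared state, the next shared state is independent of the sensor's current state, its action and its next state. Together with the Markov property of $z_i$, this gives the second constraint. The bandwidth limit gives the third.

Hence the mean cost per slot over the last $HD$ slots of the block is at least $W(\mu)$. Use the blocks that start after slots $0,HD,2HD,\ldots$. Their last $HD$ slots cover all slots after $D$ exactly once. It follows that $W(\mu)\le J^*(\mu)$.

*A decoupled policy.* Let $x$ solve (8). Within an episode, sensor $i$ requests with probability

$$
\frac{x_i(h,y,1)}{x_i(h,y,0)+x_i(h,y,1)},
$$

taken as zero if the denominator vanishes. It updates the episode state using that episode's requests and the outcomes $X_i$. By induction, the conditional state-action law given $\vartheta$ is $x_i(h,\cdot,\cdot)$.

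Each sensor draws a private offset $o_i$ uniformly from $[0,H-1]$. It starts an episode after each of the slots $(o_i+jH)D$, $j\ge0$. It requests whenever one of its running episodes does.

A given slot is covered by at most $H+1$ of the possible episodes, and each sensor uses each of them with probability $1/H$. The load is therefore at most $(1+1/H)\mu=m$.

The last $HD$ slots of the episodes of a sensor cover all but finitely many slots exactly once. By stationarity, the average cost of this decoupled policy under the capped penalties $f_i(\min\{\Delta,D\})$ is at most $W(\mu)$.

*The final policy.* Apply Algorithm 1 to this decoupled policy. In parallel, run the list rule with parameter $\beta_0$ on a second list that permanently contains all $N$ sensors. Served members of this list move to its back. Schedule the union of the two selections, and give both procedures the same outcomes $X_i(k)$. The bandwidth is $m+S(m)+R(\beta_0)$.

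By Theorem 1, the cost under the capped penalties is at most $(1+\epsilon)W(\mu)$. Next, apply Lemma 2 to the second list from the slot $\tau$ in (1). This slot is determined by $z_i$, and so it is $\mathcal F_1$-measurable. Since $(1-\beta_0)^{-1}\le4^{\beta_0}$,

$$
\Pr\{\Delta_i^R(k+1)>t\}\le4^{\beta_0N}\,\mathbb E\,q_i(\tau,k)=4^{\beta_0N}\bar F_i(t),\qquad t\le k. \tag{20}
$$

By (2), the cost in excess of the capped penalties is at most $4^{\beta_0N}\Gamma(D)$. This proves (9). ∎

## Appendix D: Proof of Corollaries 1 and 2

For Corollary 1, take $\mu=H=M$ and $\beta_0=1/2$ in Theorem 3. Then $m=M+1$ and $R(\beta_0)=O(\ell)$. The stated $D$ gives $2^N\Gamma(D)\le\epsilon J^\circ\le\epsilon J^*(M)$. The claim follows from (9).

For Corollary 2, first run only the list of all sensors, with parameter $20\ln(1/\delta)/M$. For large $M$, its bandwidth is $2+M/4\le M/2$. By (2) and (20), its cost is at most $\kappa J^\circ$, where $\kappa=4^{20\ln(1/\delta)/\rho}$. Hence $W(M/2)\le\kappa J^*(M)$.

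The value of (8) is convex in $\mu$. For $0<\gamma\le1/6$, it follows that

$$
W\big((1-3\gamma)M\big)\le(1-6\gamma)W(M)+6\gamma W(M/2)\le(1+6\gamma\kappa)J^*(M).
$$

Put $\epsilon'=\epsilon/4$ and $\gamma=\epsilon'/(6\kappa)$. Apply Theorem 3 with accuracy $\epsilon'$ and

$$
\mu=(1-3\gamma)M,\qquad H=\lceil1/\gamma\rceil,\qquad\beta_0=\frac{10\ln(1/\delta)}{\gamma M}.
$$

For large $M$, we have $\beta_0\le1/2$, and the bandwidth is at most

$$
(1-2\gamma)M+S(M)+2+\gamma M/2\le M.
$$

The factor $4^{\beta_0N}$ is bounded in terms of the fixed parameters. By (10), some $D$ that depends only on these parameters gives $4^{\beta_0N}\Gamma(D)\le\epsilon'J^\circ$. The cost is then at most

$$
\big((1+\epsilon')^2+\epsilon'\big)J^*(M)\le(1+\epsilon)J^*(M).
$$

Since $D$ and $H$ do not depend on $N$, the program has $O(N)$ variables and constraints. ∎
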